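# BridgeRank and TunnelRank: The Limits of Safe Online Learning to Rank for Diverse Users

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies safe online learning to rank for users with diverse interests. A safe algorithm starts from a production list and, with high probability, never displays a list that loses more than an $\varepsilon$ fraction of its expected clicks. Existing safe algorithms assume that items can be sorted by attractiveness, and then safety only slows learning down. We show that with diverse users, safety limits what can be learned. For submodular click probabilities and long lists, we determine the optimal approximation ratio of polynomial-time safe learning for every $\varepsilon$. It rises from $1/2$ and reaches the unconstrained optimum $1-1/e$ at $\varepsilon\approx7.64\%$. For a population of cascade users, the ratio $1-1/e$ can be approached for every $\varepsilon>0$. However, any fixed ratio between $1/2$ and $1-1/e$ then requires lists of length $\Theta(1/\varepsilon^2)$ and $\exp(\Theta(1/\varepsilon))$ steps. We propose two algorithms that attain these limits, and our lower bounds hold for all safe algorithms.

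## 1 INTRODUCTION

Online learning to rank (LTR) improves a list of items from the clicks on it. Users who issue the same query often want different things, so a good list must cover many interests. Radlinski et al. [19] formalized this problem and showed how to learn a list with a $1-1/e$ fraction of the optimal clicks. The same guarantee holds for general submodular rewards [22, 25]. These algorithms build their lists from scratch, and may display very poor ones while they learn.

Safe online LTR avoids such lists. Li et al. [13] proposed BubbleRank, which improves a production list by small exchanges, so that no displayed list is much worse than the initial one. Shiino et al. [20] extended it to items outside the initial list. These algorithms rely on a common order of the items, under which every suboptimal list has an improving exchange.

With diverse users there is no such order, because the value of an item depends on what else is displayed. A list can have no improving exchange and still receive only about half of the optimal clicks [17]. To improve it, an algorithm may have to pass through worse lists, or certify a distant list without displaying it. It has not been known when either can be done safely.

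This paper makes four contributions. First, we propose BridgeRank, which moves through slightly worse lists and safely attains an explicit ratio $\rho(\varepsilon)$ for all submodular click probabilities. Second, we prove that no safe algorithm beats $\rho(\varepsilon)$ in polynomially many steps. Third, we propose TunnelRank for the user model of Radlinski et al. It evaluates distant lists from experiments at the bottom of the production list, and approaches $1-1/e$ for every $\varepsilon$. Finally, we prove that its list length and its exponential dependence on $1/\varepsilon$ are both necessary.

## 2 BACKGROUND

We describe our two click models and then the learning problem. We write $[n]=\{1,\dots,n\}$ and $(y)_+=\max\{y,0\}$. For a set $S$ and an item $x$, we write $S+x=S\cup\{x\}$, $S-x=S\setminus\{x\}$, and $f(x\mid S)=f(S+x)-f(S)$.

### 2.1 CLICK MODELS

A *list* $\mathcal R$ consists of $K$ distinct items from $[L]$, and $\mathcal R[k]$ is the set of its top $k$ items.

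The *submodular model* (SM) is given by a function $f:2^{[L]}\to[0,1]$ with $f(\emptyset)=0$, such that $f(x\mid S)$ is non-negative and non-increasing in $S$. The user clicks at most once, at position $k$ with probability $f(\mathcal R[k])-f(\mathcal R[k-1])$. The *reward* of a list is its expected number of clicks, $r(\mathcal R)=f(\mathcal R[K])$.

In the *population model* (PM) [19], the user is attracted by a random set of items $\mathbf U$ with an arbitrary distribution, and clicks on the first attractive item. This is the SM with $f(S)=\mathbb P(\mathbf U\cap S\neq\emptyset)$. When items are attractive independently, it is the cascade model [6].

### 2.2 SAFE CLICK BANDIT

The agent receives an initial list $\mathcal R_0$ and does not know $f$. At time $t$, it displays a list $\boldsymbol{\mathcal R}_t$ to a new user and observes the position of the click, if any. Let $r_0=r(\mathcal R_0)>0$ and $r^*=\max_{\mathcal R}r(\mathcal R)$.

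Li et al. [13] measure safety by incorrectly ordered pairs. Our items have no correct order, so we use the reward. Fix a *slack* $\varepsilon\in(0,1)$ and $\delta\in(0,1/2)$. An algorithm is *safe* in a model if, for every $f$ in that model and every $\mathcal R_0$,
$$\mathbb P\big(r(\boldsymbol{\mathcal R}_t)\ge(1-\varepsilon)r_0\ \text{ for all } t\ge1\big)\ge1-\delta .$$
As in [13], the constraint applies to each displayed list. It cannot be met by showing bad lists rarely.

An algorithm *reaches ratio $c$ in $n_0$ steps* if, with probability at least $1-\delta$, we have $r(\boldsymbol{\mathcal R}_t)\ge cr^*$ for all $t>n_0$. Its scaled regret $\sum_{t=1}^n\mathbb E[cr^*-r(\boldsymbol{\mathcal R}_t)]$ is then at most $n_0+\delta n$.

## 3 SAFE LEARNING OF DIVERSE LISTS

Both algorithms are built from measurements. Let $X\subseteq S$ and $|S|\le K$. To *measure $X$ inside $S$*, we repeatedly display $X$, followed by $S\setminus X$ and arbitrary padding. The frequency of a click in $X$ is an estimate $\hat f(X)$ of $f(X)$, and the displayed list has reward at least $f(S)$.

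The $\nu$-th measurement, made to accuracy $\xi$, averages $\lceil\log(4\nu^2/\delta)/(2\xi^2)\rceil$ independent binary samples. Let $\mathcal E$ be the event that every measurement is within its accuracy of its mean. By Hoeffding's inequality, $\mathbb P(\mathcal E)\ge1-\sum_\nu\delta/(2\nu^2)\ge1-\delta$.

Both algorithms first measure $r_0$ to accuracies $b=1/2,1/4,\dots$, until the estimate is at least $2b$. On $\mathcal E$, the final $b$ satisfies $b\le r_0\le6b$. All later measurements use one accuracy $\xi$, which is set below.

### 3.1 BRIDGERANK

Define
$$D(c)=e^{1/c-2}+1-\frac1c,\qquad \rho(\varepsilon)=\max\Big\{c\in\big[\tfrac12,\,1-\tfrac1e\big]:D(c)\le\varepsilon\Big\}.\tag{1}$$
The function $D$ is increasing on $[1/2,1]$, and $D(1/2)=0$. Given a tolerance $\eta\in(0,1/4]$, BridgeRank uses
$$c=\rho(\varepsilon)-\eta,\qquad m=\Big\lceil\frac{16}{\varepsilon\eta}\Big\rceil,\qquad \xi=\frac{b}{16m^3K},\qquad k_i=\Big\lfloor\frac{iK}{m}\Big\rfloor,$$
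and the *targets*
$$y_i(k)=1-\big(1-c(1-i/m)\big)(1-1/K)^k .$$

**Algorithm 1: BridgeRank**

1. **Input:** initial list $\mathcal R_0$
2. $A\gets\mathcal R_0[K]$, $\ V\gets(\hat f(A)-\xi)/c$
3. **repeat**
4. $\quad A_K\gets A$
5. $\quad$ **for** $k=K,\dots,1$: let $A_{k-1}$ be the set $A_k-x$, $x\in A_k$, with the largest $\hat f$, measured inside $A$
6. $\quad G\gets\emptyset$, and $B_i\gets A_{K-k_i}$ for $i=0,\dots,m$
7. $\quad$ **for** $j=1,\dots,m$
8. $\qquad$ Measure $G\cup B_j$ inside $G\cup B_{j-1}$. **If** $\hat f(G\cup B_j)<(1-\varepsilon)cV+3\xi$, go to line 14
9. $\qquad$ **for** $k=k_{j-1}+1,\dots,k_j$
10. $\qquad\quad$ Measure $G\cup B_i+x$ inside $G\cup B_j+x$, for all $x\in[L]$ and $i=j,\dots,m$
11. $\qquad\quad$ Add to $G$ an item $x$ that minimizes $\sum_{i=j}^m\big(y_i(k)-\hat f(G\cup B_i+x)/V\big)_+^2$
12. $\quad$ Measure $G$ inside $G$. **If** $\hat f(G)<(1-1/e-1/m)V-\xi$, go to line 14
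13. $\quad A\gets$ any set of $K$ items that contains $G$, $\ V\gets(1+\eta)V$
14. Display $A$ forever

The algorithm maintains a *base set* $A$ and a guess $V$ of $r^*$. Each *pass* (lines 4–13) shrinks the base set along $A=B_0\supseteq\dots\supseteq B_m=\emptyset$, and grows a new set $G$ in the freed positions. Each removal is tested before it is made (line 8).

The main idea is in line 11. A new item must complement all later remainders $B_j,\dots,B_m$ at once. The empty remainder makes the final list good, and the others keep the intermediate lists safe.

### 3.2 TUNNELRANK

TunnelRank stays near $\mathcal R_0$ and then makes a single jump. Given $\eta\in(0,1/16]$, let
$$p=\varepsilon\eta/16,\qquad s=\lfloor\varepsilon\eta K/4\rfloor,\qquad d=\lceil2/\eta^2\rceil,\qquad q_i=pi/d\quad(i=0,\dots,d).$$
Let $\ell_i=\prod_{k\ne i}(1-q_k)/(q_i-q_k)$. Let $h$ and $Q(y)=\sum_{j=0}^J\omega_jy^j$ be the number and the polynomial in Lemma 10. Put $\Lambda=\sum_{i,j}|\ell_i\omega_j|$ and $\xi=\eta b/(4\Lambda K)$. Both sets of weights sum to one, so $\Lambda\ge1$.

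**Algorithm 2: TunnelRank**

1. **Input:** initial list $\mathcal R_0$
2. $A\gets\mathcal R_0[K]$, $\ C\gets\emptyset$, $\ T\gets\emptyset$
3. **repeat** $\lceil\eta K\rceil$ times: add to $C$ an item $x\in A\setminus C$ that maximizes $\hat f(C+x)$
4. $W\gets$ any subset of $A\setminus C$ with $K-|C|-s$ items
5. **repeat** $K-|C|$ times: add to $T$ an item $x\in[L]$ that maximizes $\hat F(T+x)$
6. **If** $\hat f(C)+\hat F(T)\ge(1+\eta)\hat f(A)$, display a list that contains $C\cup T$ forever. **Otherwise** display $\mathcal R_0$ forever

All values $\hat f$ are measured inside $A$. The estimate $\hat F$ is computed from *probes*. Probe $(T,i,j)$ deletes each item of $W$ with probability $q_i\le p$, and selects each item of $T$ with probability $1-(1-h)^j\le p$, all independently.

If more than $s$ items are deleted, or more than $s$ are selected, the probe displays $\mathcal R_0$ and returns $0$. Otherwise it displays $C$, the remaining items of $W$, the selected items not yet listed, and padding from $A$, in this order. It returns $1$ if there is a click above the padding, and $0$ if not.

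Let $\hat\mu(T,i,j)$ be a measurement of the mean of this probe. Then
$$\hat F(T)=\sum_{i,j}\ell_i\,\omega_j\big(\hat\mu(T,i,j)-\hat\mu(\emptyset,i,j)\big).$$
The weights $\ell_i$ extrapolate from deleting a few items to deleting all of $W$. The weights $\omega_j$ extrapolate from inserting a few items to inserting all of $T$.

## 4 THEORETICAL ANALYSIS

We state our bounds in Section 4.1, prove safety in Section 4.2, and discuss the results in Section 4.3. The theorems are proved in Sections 4.4–4.7, using the lemmas in Appendix A.

### 4.1 UPPER AND LOWER BOUNDS

The notation $\tilde O$ hides a factor of $\log(1/\delta)$ and factors polylogarithmic in the other parameters. We begin with the SM.

**Theorem 1.** *Let $\eta\in(0,1/4]$ and $K\ge108\lceil16/(\varepsilon\eta)\rceil^7$. In the SM, BridgeRank is safe and reaches ratio $\rho(\varepsilon)-\eta$ in*
$$\tilde O\big(K^3L/(\varepsilon^7\eta^8r_0^2)\big)$$
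*steps. If $r_0\le(\rho(\varepsilon)-\eta)r^*$, it reaches ratio $1-1/e-\eta$ in the same number of steps.*

**Theorem 2.** *Let $c\in(\rho(\varepsilon),1]$, $\gamma\in(0,1)$, and $L\ge3K/\gamma$. For every algorithm that is safe in the SM and every $n$, there is an SM with $r_0=c$ and $r^*\ge1-\gamma$ in which*
$$\mathbb P\big(r(\boldsymbol{\mathcal R}_t)\le r_0\text{ for all }t\le n\big)\ge1-\delta-ne^{-\gamma^2K/2}.$$

The answer is different in the PM.

**Theorem 3.** *For every $\eta\in(0,1/16]$ there is a constant $C_\eta$ such that the following holds whenever $K\ge C_\eta/\varepsilon^2$. In the PM, TunnelRank is safe and reaches ratio $1-1/e-8\eta$ in $e^{C_\eta/\varepsilon}\,\tilde O(K^3L/r_0^2)$ steps. Before its final list, it displays items from outside $\mathcal R_0$ only in the last $\varepsilon K$ positions.*

**Theorem 4.** *Let $\eta\in(0,1/4]$, $\beta=\eta^2/(28e\log(2/\eta))$, $\varepsilon\le\beta/\log(4/\eta)$, and $L\ge2K$. There is a PM with $1/2\le r_0\le(1/2+\eta)r^*$ in which every algorithm that is safe in the PM satisfies, for all $n$,*
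$$\mathbb P\big(r(\boldsymbol{\mathcal R}_t)\le r_0\text{ for all }t\le n\big)\ge1-\delta-ne^{-\beta/\varepsilon}.$$
*If $K\le\beta\eta/\varepsilon^2$, then with probability at least $1-\delta$ the algorithm never improves on $\mathcal R_0$.*

### 4.2 SAFETY

**Lemma 5.** *Under the conditions of Theorems 1 and 3, respectively, every list displayed by BridgeRank or TunnelRank has reward at least $(1-\varepsilon)r_0$ on event $\mathcal E$.*

*Proof.* Each list of BridgeRank contains either $A$ or a set that passed the test in line 8. By Lemma 7, $f(A)\ge r_0$ and $cV\ge r_0-2\xi$. A set that passed the test therefore has value at least $(1-\varepsilon)cV+2\xi\ge(1-\varepsilon)r_0$.

Each exploratory list of TunnelRank contains $C$ and omits at most $2s$ items of $A$. By submodularity and Lemma 11(a), its reward is at least $r_0-4sr_0/(\eta K)\ge(1-\varepsilon)r_0$.

For the final list, suppose that $f(C\cup T)<r_0$. By Lemma 11(b), $\xi\le\eta r_0/(4K)$, and $K\ge2$,
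$$\hat f(C)+\hat F(T)<r_0+\xi+\eta r_0/K\le(1+\eta)(r_0-\xi)\le(1+\eta)\hat f(A).$$
So line 6 keeps $\mathcal R_0$. ∎

### 4.3 DISCUSSION

Fix $\varepsilon$ and let $K$ grow. By Theorems 1 and 2, $\rho(\varepsilon)$ is the optimal ratio of safe learning in polynomially many steps. It equals $1/2+\sqrt{\varepsilon/8}+O(\varepsilon)$ for small $\varepsilon$. For instance, $\rho(0.01)\approx0.539$ and $\rho(0.05)\approx0.600$. Safety costs nothing in the ratio if and only if
$$\varepsilon\ \ge\ D(1-1/e)=e^{-\frac{e-2}{e-1}}-\frac1{e-1}\approx0.0764 .$$

The theorems also give a sharp threshold in the quality of the initial list. Below $\rho(\varepsilon)r^*$, every initial list can be safely improved to nearly $(1-1/e)r^*$. Above it, there are initial lists that cannot be improved at all. A better production list can thus have a worse final guarantee, because it raises the safety floor. For BubbleRank, in contrast, a better initial list improves the regret bound [13].

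In the PM, the obstacle is the number of samples. Fix any ratio strictly between $1/2$ and $1-1/e$. By Theorems 3 and 4, safely reaching it becomes possible at list length $\Theta(1/\varepsilon^2)$. When $K$, $L$, and $1/r_0$ are polynomial in $1/\varepsilon$, it then takes $\exp(\Theta(1/\varepsilon))$ steps in the worst case. Going beyond $1-1/e$ is NP-hard even for a known population [8].

These results describe limits of learning. We have not optimized the exponents and constants, which are too large for practical use, and we report no experiments. As in the cascade model, our reward does not depend on the order of the displayed items. Both algorithms use this when they measure a subset.

### 4.4 PROOF OF THEOREM 1

Safety follows from Lemma 5. We work on event $\mathcal E$, and show that every pass with $V\le r^*$ reaches line 13. Let
$$\varphi_c(z)=1-(1-c+cz)e^{-z}.\tag{2}$$

Consider line 8 for a given $j$, after $k=k_{j-1}$ insertions. Since $j/m-2/m\le k/K\le j/m$, we have $(1-1/K)^k\le e^{-j/m}+2/m$. Hence $y_j(k)\ge\varphi_c(j/m)-2/m$. By Lemma 8, Lemma 6(b), and $\varepsilon\eta/4\ge4/m$,
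$$\hat f(G\cup B_j)\ge\big(\varphi_c(j/m)-3/m\big)V-\xi\ge(1-\varepsilon)cV+V/m-\xi .$$
The test is passed because $V\ge b\ge4m\xi$ (Lemma 7). At line 12, Lemma 8 gives
$$f(G)/V\ge y_m(K)-1/m\ge1-1/e-1/m,$$
so that test is passed too.

It follows that the algorithm can stop only when $V>r^*$. By Lemma 7, it then has $f(A)\ge cV>cr^*$. If $r_0\le cr^*$, the first pass has $V\le r_0/c\le r^*$ and is completed. In that case Lemma 7 gives $f(A)\ge(1-1/e-\eta)V>(1-1/e-\eta)r^*$ at the end.

Every pass has $b\le V\le1/c\le4$, so there are $O(\eta^{-1}\log(2/r_0))$ passes. Each makes $O(mKL)$ measurements of $\tilde O(m^6K^2/r_0^2)$ steps. ∎

### 4.5 PROOF OF THEOREM 2

We construct two functions. The first confines a safe algorithm to a set of lists that are no better than $\mathcal R_0$. The second looks the same to the algorithm and contains a hidden good list.

Let $A=\mathcal R_0[K]$. If $D(c)>\varepsilon$, let $z_0=2-1/c$. Otherwise $c>1-1/e$ by (1), and we let $z_0=1$. In both cases, $\varphi_c\le c$ on $[0,z_0]$ by Lemma 6(a).

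Let $w(y)=e^{-y}$ for $y\le\gamma$, and $w(y)=e^{-\gamma}(1+\gamma-y)$ for $\gamma<y\le1$. For a set $O\subseteq[L]\setminus A$ of $K$ items, define
$$1-f_0(S)=\Big(1-\frac{c|S\cap A|}{K}\Big)\max\big\{e^{-|S\setminus A|/K},\,e^{-z_0}\big\},$$
$$1-f_O(S)=\Big(1-\frac{c|S\cap A|}{K}\Big)\,e^{-|S\setminus(A\cup O)|/K}\,w\Big(\frac{|S\cap O|}{K}\Big).$$
Each factor is a non-negative, non-increasing, convex function of a count. So its decrements are non-negative and non-increasing in $S$. Products inherit this property, because
$$g(S)g'(S)-g(S+x)g'(S+x)=\big(g(S)-g(S+x)\big)g'(S)+g(S+x)\big(g'(S)-g'(S+x)\big).$$
Hence $f_0$ and $f_O$ are SMs. Both have $r_0=c$, and $f_O(O)=1-\gamma e^{-\gamma}\ge1-\gamma$.

Consider a list with $zK$ items outside $A$. If $z\le z_0$, its reward under $f_0$ is $\varphi_c(z)\le c$. If $z>z_0$, then $D(c)>\varepsilon$, and its reward is at most $\varphi_c(z_0)=(1-D(c))c<(1-\varepsilon)c$. So with probability at least $1-\delta$, the algorithm run on $f_0$ displays only lists with $z\le z_0$.

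Draw $O$ uniformly at random, independently of this run. A fixed list contains at most $K^2/(L-K)\le\gamma K/2$ items of $O$ in expectation. By Hoeffding's inequality for sampling without replacement [10], it contains more than $\gamma K$ with probability at most $e^{-\gamma^2K/2}$. Therefore, for some fixed $O$, the following event has probability at least $1-\delta-ne^{-\gamma^2K/2}$ under $f_0$: each of the first $n$ lists has $z\le z_0$ and at most $\gamma K$ items of $O$.

The functions $f_0$ and $f_O$ agree on all subsets of such lists. So this event has the same probability under $f_O$, and on it no reward exceeds $c$. ∎

### 4.6 PROOF OF THEOREM 3

Safety follows from Lemma 5. Every probe has items of $A$ in its top $K-2s$ positions, and $2s\le\varepsilon K$. It remains to analyze the ratio and the number of steps on event $\mathcal E$.

Let $N=|\mathbf U\cap W|$, $\psi(N)=\sum_i\ell_iq_i^N$, and $\mathbf w=\mathbb 1\{\mathbf U\cap C=\emptyset\}\,\psi(N)$. By Lemma 9, $\mathbf w\in[0,1]$, and $\psi(N)=1$ for $N\le d$. Taking expectations over $\mathbf U$, define
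$$F(T)=\mathbb E\Big[\mathbf w\Big(1-Q\big((1-h)^{|\mathbf U\cap T|}\big)\Big)\Big],\qquad g(T)=\mathbb E\big[\mathbf w\,\mathbb 1\{\mathbf U\cap T\ne\emptyset\}\big].\tag{3}$$
By Lemma 10, $(1-\eta)g\le F\le g$. By Lemma 11(b), every estimate $\hat F$ is within $\eta r^*/K$ of $F$.

Let $O$ be the items of an optimal list. We first show that the weight $\mathbf w$ loses few users. By Lemma 11(a),
$$\mathbb E\big[\mathbb 1\{\mathbf U\cap C=\emptyset\}N\big]=\sum_{x\in W}f(x\mid C)\le2r_0/\eta .$$
So $\mathbb P(\mathbf U\cap C=\emptyset,\,N>d)\le\eta r_0$, and therefore
$$r^*-f(C)-\eta r^*\le g(O)\le r^*.\tag{4}$$

The function $F$ need not be submodular, but the greedy step still makes progress. Since $Q$ is non-decreasing, every user contributes a non-negative amount to $F(T+x)-F(T)$. A user who is attracted by $x$ and by no item of $T$ contributes at least $(1-\eta)\mathbf w$. Hence
$$\sum_{x\in O}\big(F(T+x)-F(T)\big)\ge(1-\eta)\big(g(O)-g(T)\big)\ge(1-\eta)g(O)-F(T).$$
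If the right-hand side equals $\Gamma$ before an iteration of line 5, it is at most $(1-1/K)\Gamma+2\eta r^*/K$ afterwards. There are at least $(1-2\eta)K$ iterations, so the final set satisfies
$$F(T)\ge(1-e^{-1+2\eta})(1-\eta)g(O)-2\eta r^*\ge(1-1/e)g(O)-5\eta r^*.$$
Together with (4) and Lemma 11(b), this gives
$$f(C\cup T)\ge f(C)+F(T)\ge(1-1/e-6\eta)r^*.$$
If line 6 accepts $C\cup T$, the ratio follows. Otherwise $(1+\eta)(r_0+\xi)>f(C)+F(T)-\xi-\eta r^*/K$, which implies $r_0\ge(1-1/e-8\eta)r^*$.

After finding $b$, the algorithm makes $O(dJKL)$ measurements of $\tilde O(\Lambda^2K^2/(\eta r_0)^2)$ steps. For fixed $\eta$, both $J$ and $\log\Lambda$ are $O(1/\varepsilon)$, as shown in the proof of Lemma 11. This gives the stated number of steps. ∎

### 4.7 PROOF OF THEOREM 4

We construct two populations that are hard to distinguish near $\mathcal R_0$. All distant lists are unsafe in the first, and one distant list is much better than $\mathcal R_0$ in the second.

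**Two distributions.** Let $\lambda=\log(2/\eta)$ and $H=28/\eta$, so that $\beta=\eta/(e\lambda H)$. Let
$$d=\lfloor\min\{\beta/\varepsilon,\ \varepsilon K/\eta\}\rfloor,\qquad\theta_0=\min\{1,\lambda/K\},\qquad\theta_i=Hi^2\theta_0\quad(i\in[d]).$$
Since $d^2\le\beta K/\eta=K/(e\lambda H)$, these are distinct points of $(0,1]$. Apply Lemma 9 to the nodes $1-\theta_i$, and let $\ell_i=\prod_{k\ne i}\theta_k/(\theta_k-\theta_i)$ and $\psi$ be as in that lemma. Then $\ell_0>0$, and for $i\in[d]$,
$$|\ell_i|=\frac1{Hi^2-1}\prod_{k\in[d],\,k\ne i}\frac{k^2}{|k^2-i^2|}=\frac1{Hi^2-1}\cdot\frac{2(d!)^2}{(d-i)!\,(d+i)!}\le\frac4{Hi^2}.$$
So $\mu=\sum_i(-\ell_i)_+\le7/H=\eta/4$.

Let $\nu_+$ put mass $(\ell_i)_+/(1+\mu)$ on $\theta_i$. Let $\nu_-$ put mass $(-\ell_i)_+/(1+\mu)$ on $\theta_i$, and mass $1/(1+\mu)$ on $0$. Both are probability distributions because $\sum_i\ell_i=1$. With $g_\pm(j)=\int(1-\theta)^j\,d\nu_\pm(\theta)$, we have
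$$g_-(j)\ge1-\eta/4,\qquad \zeta(j):=g_-(j)-g_+(j)=\frac{1-\psi(j)}{1+\mu}.$$
By Lemma 9, $\zeta$ is non-negative and non-decreasing.

Let $j\le\varepsilon K/\eta$. If $K\le\beta\eta/\varepsilon^2$, then $j\le d$ and $\zeta(j)=0$. Otherwise $d=\lfloor\beta/\varepsilon\rfloor\ge1$, and Lemma 9 gives
$$\zeta(j)\le\frac{(j\lambda/K)^{d+1}H^d(d!)^2}{(d+1)!}\le\Big(\frac{\lambda Hd\varepsilon}{\eta}\Big)^{d+1}\le e^{-(d+1)}\le e^{-\beta/\varepsilon}\le\frac\eta4.\tag{5}$$

**Two populations.** Let $A=\mathcal R_0[K]$, let $O$ be $K$ other items, and let $a=(1+\eta)/2$. With probability $1-a$, the user is attracted by one uniformly random item of $O$. With probability $a$, the user is attracted by one uniformly random item of $A$, draws $\theta\sim\nu_\pm$, and is attracted by each item of $O$ independently with probability $\theta$. No other item is attractive.

For a set $S$ with $j=|S\cap O|$ and $v=1-|S\cap A|/K$,
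$$f_\pm(S)=(1-a)j/K+a\big(1-v\,g_\pm(j)\big).$$
Both populations have $r_0=a$. Also $f_+(O)\ge1-e^{-\lambda}=1-\eta/2$, so $r_0\le(1/2+\eta)r^*$ under $f_+$.

Any list has $j\le vK$, so its reward satisfies
$$f_\pm(S)\le a-v\big(\eta-a(1-g_\pm(j))\big).\tag{6}$$
Call a list *near* if $v\le\varepsilon/\eta$. Under $f_-$, the bound (6) is at most $a-3\eta v/4$. Since $a\le3/4$, every list with reward at least $(1-\varepsilon)a$ is near. Under $f_+$, a near list has $1-g_+(j)\le\eta/2$ by (5), so its reward is at most $r_0$.

**Coupling.** Fix a near list, and let $v_k$ and $j_k$ be the values of $v$ and $j$ for its top $k$ items. The probability of a click at position $k$ under $f_+$, minus that under $f_-$, is
$$a\big(v_k\zeta(j_k)-v_{k-1}\zeta(j_{k-1})\big)\le\zeta(j_k)-\zeta(j_{k-1}).$$
The probability of no click is not larger under $f_+$. So the total variation distance between the two feedback distributions is at most $\zeta(j_K)\le e^{-\beta/\varepsilon}$.

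Couple the runs on $f_-$ and $f_+$ step by step. By safety, the first run displays only near lists with probability at least $1-\delta$. While it does, each step separates the runs with probability at most $e^{-\beta/\varepsilon}$. This proves the first claim for $f_+$. If $K\le\beta\eta/\varepsilon^2$, the separation probability is zero, and the second claim follows by letting $n\to\infty$. ∎

## 5 RELATED WORK

Online LTR has been studied both with a common order of the items, as in TopRank [12], and with diverse users [19, 22, 25]. The safe algorithms that we know of belong to the first group. They include BubbleRank [13], KL-UCB-BR [20], and conservative interleaving for linear rewards on matroids [11].

Conservative bandits [24] constrain the cumulative reward, which permits occasional bad actions. Safe Bayesian optimization [23] constrains every action, and competes with the best point that is safely reachable. Our results quantify how far safe learning can fall short of the global optimum.

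Submodular reconfiguration [18] asks for a sequence of good sets between two given sets. Consistent submodular maximization [1, 7] limits the number of changes per step, and Dütting et al. [7] separate coverage functions from general submodular functions in that setting. In these problems, sets can be evaluated without being deployed. In ours, the destination is unknown and each evaluation must itself be safe.

Our proofs use several known ideas. Chekuri et al. [5] showed that one greedy direction can serve several submodular objectives, and the squared shortfall in BridgeRank is the potential of Blackwell [2]. Hiding an optimal set among symmetric items goes back to Nemhauser and Wolsey [16].

Extrapolating a union from small subfamilies appears in species estimation [9], approximate inclusion–exclusion [14], and population recovery [15]. The $\sqrt K$ scale is that of Linial and Nisan [14], and the exponential cost parallels the degree–weight tradeoff for the AND function [3]. The nodes in Theorem 4 follow the dual polynomials of Špalek [21] and Bun and Thaler [4].

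## 6 CONCLUSIONS

We have determined the limits of safe online LTR in two standard models of diversity. In the submodular model, safety changes the optimal approximation ratio to $\rho(\varepsilon)$. In the population model, the ratio $1-1/e$ can still be approached, but only with long lists and exponentially many steps in $1/\varepsilon$.

Several questions remain. We do not know the optimal ratio for a fixed short list. Our lower bounds apply to every larger class of click models, but our algorithms do not cover users who abandon the list early. It would also be useful to find natural conditions on a population under which safe learning takes polynomially many steps in $1/\varepsilon$.

## References

[1] E. Balkanski, P. Dütting, F. Fusco, S. Lattanzi, A. Norouzi-Fard, O. Svensson, and M. Zadimoghaddam. Consistent submodular maximization with full foresight. arXiv:2611.06223, 2026.

[2] D. Blackwell. An analog of the minimax theorem for vector payoffs. *Pacific Journal of Mathematics*, 1956.

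[3] A. Bogdanov, N. Mande, J. Thaler, and C. Williamson. Approximate degree, secret sharing, and concentration phenomena. In *RANDOM*, 2019.

[4] M. Bun and J. Thaler. Dual lower bounds for approximate degree and Markov–Bernstein inequalities. *Information and Computation*, 2015.

[5] C. Chekuri, J. Vondrák, and R. Zenklusen. Dependent randomized rounding via exchange properties of combinatorial structures. In *FOCS*, 2010.

[6] N. Craswell, O. Zoeter, M. Taylor, and B. Ramsey. An experimental comparison of click position-bias models. In *WSDM*, 2008.

[7] P. Dütting, F. Fusco, S. Lattanzi, A. Norouzi-Fard, O. Svensson, and M. Zadimoghaddam. The cost of consistency: Submodular maximization with constant recourse. arXiv:2412.02492, 2024.

[8] U. Feige. A threshold of ln n for approximating set cover. *Journal of the ACM*, 1998.

[9] I. J. Good and G. H. Toulmin. The number of new species, and the increase in population coverage, when a sample is increased. *Biometrika*, 1956.

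[10] W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 1963.

[11] S. Katariya, B. Kveton, Z. Wen, and V. K. Potluru. Conservative exploration using interleaving. In *AISTATS*, 2019.

[12] T. Lattimore, B. Kveton, S. Li, and C. Szepesvári. TopRank: A practical algorithm for online stochastic ranking. In *NeurIPS*, 2018.

[13] C. Li, B. Kveton, T. Lattimore, I. Markov, M. de Rijke, C. Szepesvári, and M. Zoghi. BubbleRank: Safe online learning to re-rank via implicit click feedback. In *UAI*, 2019.

[14] N. Linial and N. Nisan. Approximate inclusion-exclusion. *Combinatorica*, 1990.

[15] A. Moitra and M. Saks. A polynomial time algorithm for lossy population recovery. In *FOCS*, 2013.

[16] G. L. Nemhauser and L. A. Wolsey. Best algorithms for approximating the maximum of a submodular set function. *Mathematics of Operations Research*, 1978.

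[17] G. L. Nemhauser, L. A. Wolsey, and M. L. Fisher. An analysis of approximations for maximizing submodular set functions I. *Mathematical Programming*, 1978.

[18] N. Ohsaka and T. Matsuoka. Reconfiguration problems on submodular functions. In *WSDM*, 2022.

[19] F. Radlinski, R. Kleinberg, and T. Joachims. Learning diverse rankings with multi-armed bandits. In *ICML*, 2008.

[20] H. Shiino, K. Ariu, K. Abe, and R. Togashi. Exploration of unranked items in safe online learning to re-rank. In *SIGIR*, 2023.

[21] R. Špalek. A dual polynomial for OR. arXiv:0803.4516, 2008.

[22] M. Streeter and D. Golovin. An online algorithm for maximizing submodular functions. In *NIPS*, 2008.

[23] Y. Sui, A. Gotovos, J. Burdick, and A. Krause. Safe exploration for optimization with Gaussian processes. In *ICML*, 2015.

[24] Y. Wu, R. Shariff, T. Lattimore, and C. Szepesvári. Conservative bandits. In *ICML*, 2016.

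[25] Y. Yue and C. Guestrin. Linear submodular bandits and their application to diversified retrieval. In *NIPS*, 2011.

## A LEMMAS

**Lemma 6.** *Let $\varphi_c$ be as in (2).*

*(a) For $c\in[1/2,1]$ and $u=2-1/c$, the function $\varphi_c$ decreases on $[0,u]$ and increases on $[u,1]$. Moreover, $\varphi_c(0)=c$, $\varphi_c(u)=(1-D(c))c$, and $\varphi_c(1)=1-1/e$.*

*(b) For $\eta\in(0,1/4]$ and $c=\rho(\varepsilon)-\eta$, we have $\varphi_c(z)\ge(1-\varepsilon)c+\varepsilon\eta/4$ on $[0,1]$.*

*Proof.* Part (a) follows from $\varphi_c'(z)=ce^{-z}(z-u)$ and substitution.

For (b), write $\rho=\rho(\varepsilon)$. The difference $\varphi_c(z)-(1-\varepsilon)c$ is affine in $c$. At $c=\rho$ it is non-negative by (a). At $c=0$ it equals $1-e^{-z}\ge(1-1/e)z\ge\rho z$. So at $c=\rho-\eta$ it is at least $\eta z$, which settles $z\ge\varepsilon/4$. For $z\le\varepsilon/4$, we use $\varphi_c(z)\ge c(1-z)$ and $c\ge1/4$. The difference is then at least $3\varepsilon/16\ge\varepsilon\eta/4$. ∎

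**Lemma 7.** *On event $\mathcal E$, every pass of BridgeRank starts with*
$$f(A)\ge\max\{cV,r_0\},\qquad cV\ge r_0-2\xi,\qquad V\ge b .$$
*Every pass after the first also starts with $f(A)\ge(1-1/e-\eta)V$.*

*Proof.* In the first pass, $r_0-2\xi\le cV\le r_0=f(A)$. Since $2\xi\le b/8$ and $c\le7/8$, also $V\ge b$. The lower bounds on $V$ persist because $V$ increases. If a pass reaches line 13, then
$$f(G)\ge(1-1/e-2/m)V\ge(1-1/e-\eta/8)V\ge(1-1/e-\eta)(1+\eta)V .$$
The right-hand side is at least $c(1+\eta)V\ge(1+\eta)(r_0-2\xi)\ge r_0$. ∎

**Lemma 8.** *Let $K\ge108m^7$. On event $\mathcal E$, consider a pass of BridgeRank with $V\le r^*$, and let $G_k$ be the set $G$ after $k$ executions of line 11. Then for all $i\in[m]$ with $k_i\ge k$,*
$$f(G_k\cup B_i)/V\ge y_i(k)-1/m .$$

*Proof.* It suffices to show that $\Phi_k\le1/m^2$, where
$$\Phi_k=\sum_{i\in[m]:\,k_i\ge k}\big(y_i(k)-f(G_k\cup B_i)/V\big)_+^2 .$$

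We first bound $\Phi_0$. By submodularity, $\sum_{x\in A_k}f(x\mid A_k-x)\le f(A_k)$. So line 5 gives $f(A_{k-1})\ge(1-1/k)f(A_k)-2\xi$, and by induction $f(A_k)\ge(k/K)f(A)-2K\xi$. By Lemma 7, $f(B_i)/V\ge y_i(0)-1/(8m^3)$. Hence $\Phi_0\le1/(8m^2)$.

Now consider the $k$-th insertion. The sum in line 11 runs over exactly the indices with $k_i\ge k$. For these indices, define
$$d_i=\Big(y_i(k-1)-\frac{f(G_{k-1}\cup B_i)}V\Big)_+,\qquad X_i(x)=\frac{f(x\mid G_{k-1}\cup B_i)}V,$$
$$\Delta_i=y_i(k)-y_i(k-1)=\frac{1-y_i(k-1)}K .$$
Then $d_i\le1$, $0\le\Delta_i\le1/K$, and $\sum_id_i^2\le\Phi_{k-1}$. Inserting $x$ gives a potential of at most
$$\Psi(x)=\sum_i\big(d_i+\Delta_i-X_i(x)\big)_+^2 .$$
Let $\theta=1/(6m^3)$, so that $\theta^2\ge3m/K$. We claim that $\min_x\Psi(x)\le\Phi_{k-1}+3m\theta/K$. There are two cases.

First, suppose that $d_i>\theta$ and $X_i(x)>\theta$ for some $i$ and $x$. Then term $i$ of $\Psi(x)$ is at most $(d_i+\Delta_i)^2-\theta^2$. Every index $i'$ has $(d_{i'}+\Delta_{i'})^2\le d_{i'}^2+3/K$. Therefore $\Psi(x)\le\Phi_{k-1}+3m/K-\theta^2\le\Phi_{k-1}$.

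Second, suppose that there is no such pair. Draw $x$ uniformly from the items of an optimal list. A term with $d_i\le\theta$ is at most $(d_i+1/K)^2\le d_i^2+3\theta/K$. For a term with $d_i>\theta$, we have $0\le X_i\le\theta$. By submodularity and $V\le r^*$,
$$\mathbb E X_i\ge\frac{r^*-f(G_{k-1}\cup B_i)}{KV}\ge\frac{1-y_i(k-1)}K=\Delta_i .$$
The expectation of this term is thus at most
$$(d_i+\Delta_i)^2-(2d_i-\theta)\,\mathbb EX_i\le d_i^2+\Delta_i^2+\theta\Delta_i\le d_i^2+2\theta/K .$$
Summing over $i$ proves the claim.

Finally, measurement error changes each term in line 11 by at most $2\xi/V$. So the chosen item is within $4m\xi/V\le1/(4m^2K)$ of the best. After at most $K$ insertions,
$$\Phi_k\le\frac1{8m^2}+3m\theta+\frac1{4m^2}\le\frac1{m^2}.\qquad∎$$

**Lemma 9.** *Let $q_0,\dots,q_d\in[0,1)$ be distinct. Let $\ell_i=\prod_{k\ne i}(1-q_k)/(q_i-q_k)$ and $\psi(N)=\sum_i\ell_iq_i^N$ for integers $N\ge0$, with $0^0=1$. Then $\psi$ is non-increasing, takes values in $[0,1]$, and equals $1$ for $N\le d$. Moreover,*
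$$1-\psi(N)\le\binom N{d+1}\prod_{i=0}^d(1-q_i).$$

*Proof.* Let $\mathbf Z$ be the sum of $d+1$ independent geometric variables on $\{1,2,\dots\}$, with success probabilities $1-q_i$. We show that $\psi(N)=\mathbb P(\mathbf Z>N)$. The two sequences have generating functions
$$\sum_i\frac{\ell_i}{1-q_iz}\qquad\text{and}\qquad\frac1{1-z}\Big(1-\prod_i\frac{(1-q_i)z}{1-q_iz}\Big).$$
Each is a polynomial of degree at most $d$ divided by $\prod_i(1-q_iz)$, so each is determined by its first $d+1$ coefficients. These coefficients all equal $1$, by Lagrange interpolation for the first and by $\mathbf Z\ge d+1$ for the second. This proves the identity, and with it the first three claims.

For the last claim, there are $\binom N{d+1}$ tuples of $d+1$ positive integers with sum at most $N$. Each has probability at most $\prod_i(1-q_i)$. ∎

**Lemma 10.** *For $p,\eta\in(0,1/2]$, there are $h\in(0,1)$ and a polynomial $Q(y)=\sum_{j=0}^J\omega_jy^j$, non-decreasing on $[0,1]$, such that*
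$$Q(0)=0,\quad Q(1)=1,\quad Q(1-h)\le\eta,\quad Jh\le p,\quad\sum_j|\omega_j|\le3^J,\quad J=O\big(p^{-1}\log^2(1/\eta)\big).$$

*Proof.* Let $\kappa=\lceil\log_2(16/\eta)\rceil$, $M=\lceil16\kappa/p\rceil$, and $h=8/M^2$. Let $P$ be the Chebyshev polynomial of the second kind of degree $M-1$, so that $P(\cos\theta)=\sin(M\theta)/\sin\theta$. Define
$$Q(y)=\frac1Z\int_0^yP(v)^{2\kappa}\,dv,\qquad Z=\int_0^1P(v)^{2\kappa}\,dv .$$
The degree of $Q$ is $J=2\kappa(M-1)+1\le2\kappa M$, so $Jh\le16\kappa/M\le p$.

We have $|P|\le P(1)=M$ on $[-1,1]$. Markov's inequality for polynomials, $\max|P'|\le(\deg P)^2\max|P|$ on $[-1,1]$, gives $P\ge M/2$ on $[1-1/(2M^2),1]$. Hence $Z\ge(M/2)^{2\kappa}/(2M^2)\ge1$. Also $P(v)^2\le1/(1-v)$ on $[0,1)$, and therefore
$$Q(1-h)\le h^{1-\kappa}/Z\le16\cdot2^{-\kappa}\le\eta .$$

By the recurrence $P_{i+1}=2vP_i-P_{i-1}$, with $P_0=1$ and $P_1=2v$, the absolute coefficients of $P$ sum to at most $3^{M-1}$. This sum is submultiplicative, and it does not increase under integration or division by $Z\ge1$. So $\sum_j|\omega_j|\le3^J$. ∎

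**Lemma 11.** *Let $K\ge C_\eta/\varepsilon^2$ for a sufficiently large $C_\eta$. In the PM and on event $\mathcal E$, TunnelRank has the following properties.*

*(a) Every $x\in A\setminus C$ has $f(x\mid C)\le2r_0/(\eta K)$.*

*(b) With $F$ as in (3), every evaluated set $T$ satisfies*
$$f(C)+F(T)\le f(C\cup T),\qquad|\hat F(T)-F(T)|\le\frac\eta K\max\{r_0,f(T)\}.$$

*Proof.* (a) By submodularity, each of the $\lceil\eta K\rceil$ steps in line 3 gains at least $f(x\mid C)-2\xi$. These gains sum to at most $r_0$. So $f(x\mid C)\le r_0/(\eta K)+2\xi\le2r_0/(\eta K)$.

(b) By Lemmas 9 and 10,
$$F(T)\le\mathbb P(\mathbf U\cap C=\emptyset,\ \mathbf U\cap T\ne\emptyset)=f(C\cup T)-f(C).$$

For the second claim, first ignore the limit $s$ in the probes. There is no click above the padding exactly when $\mathbf U\cap C=\emptyset$, all attractive items of $W$ are deleted, and no attractive item of $T$ is selected. So probe $(T,i,j)$ would have mean
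$$1-\mathbb E\Big[\mathbb 1\{\mathbf U\cap C=\emptyset\}\,q_i^{|\mathbf U\cap W|}(1-h)^{j|\mathbf U\cap T|}\Big].$$
Substituting these means for $\hat\mu$ in $\hat F(T)$ gives exactly $F(T)$.

Now we account for the limit. For large $C_\eta$, we have $s\ge2pK$. By the Chernoff bound, a probe exceeds its limit with probability at most $2e^{-pK/3}$. This changes its mean by at most
$$2e^{-pK/3}f(A\cup T)\le4e^{-pK/3}\max\{r_0,f(T)\}.$$
Adding the measurement errors, we get
$$|\hat F(T)-F(T)|\le2\Lambda\xi+8\Lambda e^{-pK/3}\max\{r_0,f(T)\}.$$
The first term is at most $\eta r_0/(2K)$, so it remains to show that $8\Lambda e^{-pK/3}\le\eta/(2K)$.

For fixed $\eta$, Lemma 10 gives $J=O(1/\varepsilon)$. Since $\Lambda\le(d+1)(d/p)^d\,3^J$, also $\log\Lambda=O(1/\varepsilon)$. On the other hand, $pK/3=\varepsilon\eta K/48$ and $\varepsilon K\ge\max\{C_\eta/\varepsilon,\sqrt{C_\eta K}\}$. Hence $pK/3\ge\log(16\Lambda K/\eta)$ when $C_\eta$ is large enough, as required. ∎
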